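\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{On the consistent and non-manipulable abatement of riparian pollution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the division of a budget of pollution permits among agents with claims in a river basin. For tree-shaped basins, we find all anonymous rules that never exceed claims, are consistent within connected groups, and are unaffected when consecutive agents merge or split. No continuity, monotonicity or linearity is assumed. Each such rule slides a monotone schedule of permit rates along cumulative claims. Those that favor downstream locations, and do so strictly on some river at each interior ratio of budget to claims, are exactly the rules that minimize a convex index of inequality plus a measure of downstream exposure. If downstream locations are weakly favored, either composition axiom leaves a single parameter. The resulting \textit{logistic} rules run from proportionality to downstream priority. If the domain also includes a basin whose channels separate and rejoin, the first three properties leave only the proportional rule. We illustrate the results with the Tuojiang Basin in China.
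\end{abstract}

\section{Introduction}

A cap on the discharges into a river is seldom divided just once. Provinces pass their quotas on to cities, and cities pass theirs on to counties. Caps are revised, and borders move.\footnote{In the basin of our case study, the riverside city of Jianyang passed from the administration of Ziyang to that of Chengdu in 2016.} A method for allocating permits should give coherent answers through all these changes. It should also weigh two goals that pull apart. Fairness suggests that everyone abate by the same percentage, whereas the environment suggests that those upstream abate more, because their discharges reach more people.

The economics of river sharing goes back to \citet{AS02} for water and to \citet{NW07} for cleaning costs.\footnote{\citet{AW12,AW15} add claims to the first model and study composition axioms in it. \citet{ABJ26} study collusion in the second.} We work with the river pollution claims problem of \citet{YAG25}, an ordered version of the claims problem of \citet{ON82}. \citet{YAG25} characterize the averages of the proportional rule and the rule that gives the entire budget to the last agent. \citet{MM26} characterize \textit{geometric} rules, under which each agent hands a fixed share of its accumulated claim to the next one.

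The analysis of \citet{MM26}, which is our starting point, exposes four difficulties. First, the choice between the two families comes down to a choice between a consistency axiom and an axiom on merging and splitting. Second, both families may award more than is claimed. In their case study, avoiding this confines the geometric parameter to $[0.989,1]$, where $1$ is proportionality. Third, they ask which goals would lead a planner to one compromise rather than another. Fourth, their rules are extended to branching basins, but their characterizations are not.

In this paper, we address the four points by finding every rule that satisfies three requirements. Nobody receives more than its claim. A connected group that divides its total again reaches the same awards. Splitting an agent into two consecutive agents changes nothing. Throughout, rules are anonymous: they may use claims and positions, but not names.

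Our main result (Theorem \ref{t:main}) describes these rules on tree-shaped basins. Measure position along the river by accumulated claims. A \textit{front} is a monotone function that gives, at each position, the fraction of claims honored there. Depending on the ratio of budget to claims, each admissible rule either is proportional or slides a fixed front until the budget is exhausted. Continuity and monotonicity in the budget, monotonicity along the river, and the treatment of tributaries are all consequences of the axioms.

The axioms mention neither damage nor welfare, but they yield both. Suppose that the rule favors downstream locations, strictly so on some river for each interior ratio of budget to claims. Then it minimizes the sum of a convex index of inequality and a specific measure of exposure. In a basin with one mouth, this measure weights each unit of discharge by the claims located downstream of it. Every convex index arises in this way, and the rule identifies the index up to an affine term (Theorem \ref{t:welfare}).

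If downstream locations are weakly favored and the cap can be tightened in stages (or relaxed in stages) without changing the outcome, the front must be logistic, or one of two limiting cases (Theorem \ref{t:logistic}). The remaining parameter is the weight of exposure relative to an entropy index of inequality. On a line, these rules have a closed form and majority voting over the parameter has a winner. We also identify the rules obtained on a line when the bound on awards is replaced by the budget additivity of the earlier papers (Theorem \ref{t:exp}). Finally, trees are the largest domain on which the three requirements allow a compromise. Adding any basin that is not a tree leaves only the proportional rule (Theorem \ref{t:cycle}).

These results are related to several lines of work on claims problems \citep[see][]{Th19}. When any two agents can merge, immunity to merging and splitting forces proportionality \citep{ON82,dF99,JMS07}. \citet{Ju13} restricts coalitions to be connected in a graph, and shows that a much larger class then survives on trees. We determine what consistency adds when the tree is a river. Theorems \ref{t:main} and \ref{t:welfare} are counterparts of the results of \citet{Yo87}, who shows that symmetric, continuous and consistent rules are parametric and optimize a separable objective. His results do not apply here, as our rules are neither symmetric nor consistent for pairs of distant agents. \citet{AW26} characterize rules that weight ordered claims by a constant factor per position, in a model that allows for decay.

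Rules satisfying both composition axioms and unrestricted consistency are studied by \citet{Mo00} and \citet{Ch06}, and fully characterized by \citet{Sc26}. The transformation that Schlegel's log-exponential rules apply to individual claims is the one that our logistic rules apply to cumulative claims. As he points out, it goes back to \citet{Fr79}.\footnote{For two agents on a line, our rule with parameter $\theta$ is the log-exponential rule with parameters $-\theta$ (upstream) and $\theta$ (downstream). With more agents the constructions differ, since our treatment of two agents depends on the claims between them.} Theorem \ref{t:logistic} uses only one composition axiom, and its proof does not rely on those results.

Three caveats are in order. As in the two papers we build on, claims and positions are the only data, so dilution and decay are absent. Our measure of exposure is most meaningful when claims reflect population. And the intermediate logistic rules are not scale invariant, as their parameter is expressed per unit of claim.

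Section \ref{s:model} presents the model and Section \ref{s:axioms} the characterizations. Section \ref{s:case} contains the case study. Section \ref{s:further} deals with channels that rejoin and with the choice of the parameter. Section \ref{s:disc} concludes. Proofs are in Appendix A.

\section{The model}\label{s:model}

A \textbf{basin} $B$ is a finite connected directed multigraph without directed cycles. Its arcs form the set $N$ of \textbf{agents}. Agent $i$ controls a reach of river that runs from an upper node $i^+$ to a lower node $i^-$. Nodes represent springs, borders, confluences, forks and mouths. A basin is a \textbf{line} if it is a directed path, which is the benchmark case in the literature. It is a \textbf{tree} if it has no cycle when directions are ignored. Trees may have both tributaries and forks. A \textbf{sub-basin} is the basin formed by a connected set of arcs. \textit{Until Section \ref{s:further}, all basins are trees.}

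A \textbf{problem} $(B,c,E)$ consists of a basin, a profile of \textbf{claims} $c\in\mathbb R^N_+$ with sum $C$, and a \textbf{budget} $E\in[0,C]$. A \textbf{rule} $\varphi$ selects for each problem a vector of awards in $\mathbb R^N_+$ with sum $E$. Rules are anonymous: relabeling agents and nodes relabels the awards. On a line, this only says that agents are identified by their positions.

On a tree, there is a unique function $h$ on the nodes, with minimum zero, such that $h(i^+)-h(i^-)=c_i$ for each agent $i$. We call $h(v)$ the \textbf{level} of node $v$. Agent $i$ occupies the interval of levels
\[
J_i=[h(i^-),h(i^+)],
\]
whose length is $c_i$. If the basin has one mouth, $h(v)$ is the aggregate claim of the agents downstream of $v$.

A \textbf{front} is a monotone, right-continuous and non-constant function $g:\mathbb R\to[0,1]$. Its \textbf{band} is the open interval $(\inf g,\sup g)$. A \textbf{menu} is a possibly empty set of fronts with pairwise disjoint bands.\footnote{Bands play a role similar to that of the brackets in \citet{CM17}, although they divide rates rather than claims.} The \textbf{schedules} of a menu are the translates $g(\cdot-\tau)$, $\tau\in\mathbb R$, of its fronts, together with the constants in $[0,1]$ that lie in no band.

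\medskip
\textbf{Front rules}. For each menu, each problem and each $i\in N$,
\[
\varphi_i(B,c,E)=\int_{J_i}\rho(t)\,dt,
\]
where $\rho$ is a schedule of the menu for which these amounts add up to $E$.
\medskip

Such a schedule exists. This is trivial if $C=0$. If $E/C$ lies in no band, the constant $E/C$ will do. If it lies in the band $(a,b)$ of $g$, the total awarded by $g(\cdot-\tau)$ is continuous in $\tau$ and has limits $aC$ and $bC$. The awards are unique because any two schedules of a menu are ordered pointwise.

\begin{example}
Consider a line with claims $(2,5,5,3)$, from upstream to downstream, and $E=5$. The agents occupy $[13,15]$, $[8,13]$, $[3,8]$ and $[0,3]$. Let the only front fall linearly from $1$ to $0$ over an interval of length $10$. The budget is exhausted when that interval is $[0,10]$, and the awards are $(0,\,0.2,\,2.25,\,2.55)$. If the two middle agents merge, they occupy $[3,13]$ and receive $2.45$, as before.
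\end{example}

The following front rules will be central.

\medskip
\textbf{Logistic rules}. For $\theta\in(0,\infty)$, the rule $\varphi^\theta$ has the single front
\[
g(t)=\frac1{1+e^{\theta t}}.
\]
The rule $\varphi^0$ has the empty menu, and is the \textbf{proportional rule}. The rule $\varphi^\infty$ has the single front $\mathbf 1_{\{t<0\}}$, and is the \textbf{downstream priority rule}.
\medskip

For $h>0$, write $m_\theta(h)=1-e^{-\theta h}$ if $0<\theta<\infty$, $m_0(h)=h$ and $m_\infty(h)=1$. On a line, with $E>0$ and $\theta<\infty$, the total $Y$ that $\varphi^\theta$ awards to the agents below a node of level $h>0$ is given by
\begin{equation}\label{e:closed}
\frac{m_\theta(Y)}{m_\theta(E)}=\frac{m_\theta(h)}{m_\theta(C)}.
\end{equation}
We verify this in the proof of Theorem \ref{t:logistic}. Thus, a logistic rule applies proportionality to cumulative amounts measured on a concave scale.

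\section{Axioms and characterizations}\label{s:axioms}

Our first axiom says that an abatement plan does not entitle anyone to pollute more than it claims.

\medskip
\textbf{Claims-boundedness}. For each problem, $\varphi(B,c,E)\le c$.
\medskip

The second says that nothing depends on where a reach is divided between jurisdictions. To \textit{split} agent $i$ is to insert a new node in its arc, giving the two new agents claims that add up to $c_i$. \textit{Merging} is the reverse operation. Distant agents cannot merge, nor can agents on different tributaries.

\medskip
\textbf{Merging/splitting proofness}. If an agent is split, the awards of its two parts add up to its original award, and all other awards are unchanged.
\medskip

The third says that a connected region can be handed its total and left to apply the rule internally.

\medskip
\textbf{Consistency}. For each problem with awards $x=\varphi(B,c,E)$, and each sub-basin $S$ such that $\sum_{i\in S}x_i\le\sum_{i\in S}c_i$,
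\[
\varphi\Big(S,c_S,\sum_{i\in S}x_i\Big)=x_S.
\]

The proviso is automatic under claims-boundedness. We can now state our main result.

\begin{theorem}\label{t:main}
A rule on trees satisfies claims-boundedness, merging/splitting proofness and consistency if and only if it is a front rule. Its restriction to lines determines the menu, up to a translation of each front.
\end{theorem}

The idea of the proof is the following. On a line, plot cumulative awards against cumulative claims. By consistency, two such curves that meet twice coincide in between. This also applies to a curve and its own translates, which forces each curve to be convex or concave. Its slope is the schedule. We then pass to trees by attaching an auxiliary line to each node, and showing that all these lines are served alike.

The three axioms are independent. The constrained equal awards rule violates only merging/splitting proofness. The average of $\varphi^0$ and $\varphi^\infty$ violates only consistency. Dividing the budget in proportion to $\int_{J_i}e^{-t}dt$ violates only claims-boundedness.

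So far, nothing distinguishes upstream from downstream. The next axioms do so, in the simplest problems only.

\medskip
\textbf{Environmental concern}. On a two-agent line with equal claims, the upstream agent never receives more than the downstream agent.

\medskip
\textbf{Effective environmental concern}. Environmental concern holds and, for each $r\in(0,1)$, the upstream agent receives strictly less in at least one such problem with $E/C=r$.
\medskip

To describe what these rules optimize, let each agent spread its permits over its reach. A \textbf{plan} is a list of measurable functions $p_i:J_i\to[0,1]$ with $\sum_i\int_{J_i}p_i=E$. It awards $\int_{J_i}p_i$ to agent $i$. We identify plans that agree almost everywhere. An \textbf{index} is a convex lower semicontinuous function $F:[0,1]\to\mathbb R\cup\{+\infty\}$ that is finite on $(0,1)$. The \textbf{inequality} and the \textbf{exposure} of a plan are
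\[
U_F(p)=\sum_{i\in N}\int_{J_i}F(p_i(t))\,dt
\qquad\text{and}\qquad
D(p)=\sum_{i\in N}\int_{J_i}t\,p_i(t)\,dt.
\]
By Jensen's inequality, $U_F$ is lowest when all claims are honored at the same rate. If the basin has one mouth and claims measure population, $D$ counts each unit of discharge once for every person living downstream of it.

\begin{theorem}\label{t:welfare}
A rule on trees satisfies claims-boundedness, merging/splitting proofness, consistency and effective environmental concern if and only if there is an index $F$ such that, in each problem, the rule selects the awards of the unique plan minimizing $U_F+D$. Every index defines such a rule, and the rule determines $F$ up to the addition of an affine function.
\end{theorem}

The axioms therefore settle how damage is measured, and leave the planner to choose the attitude to inequality. That choice narrows sharply if budgets may be revised. The next two axioms are standard \citep[e.g.,][]{Mo00}. The first says that a tighter cap can be allocated using current permits as claims. The second says that extra permits can be allocated on the basis of unmet claims.

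\medskip
\textbf{Composition down}. If $E\le E'\le C$, then $\varphi(B,c,E)=\varphi(B,\varphi(B,c,E'),E)$.

\medskip
\textbf{Composition up}. If $E\le E'\le C$ and $x=\varphi(B,c,E)$, then $\varphi(B,c,E')=x+\varphi(B,c-x,E'-E)$.

\begin{theorem}\label{t:logistic}
For a rule on trees that satisfies claims-boundedness, merging/splitting proofness, consistency and environmental concern, the following are equivalent:
\begin{itemize}
\item[(i)] it satisfies composition down;
\item[(ii)] it satisfies composition up;
\item[(iii)] it is a logistic rule $\varphi^\theta$, for some $\theta\in[0,\infty]$.
\end{itemize}
For $0<\theta<\infty$, the rule $\varphi^\theta$ minimizes $U_F+\theta D$, where $F(r)=r\log r+(1-r)\log(1-r)$.
\end{theorem}

\begin{remark}\label{r:domains}
Theorems \ref{t:main}--\ref{t:logistic} remain true if rules are defined only on lines, or only on trees with one mouth.
\end{remark}

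\begin{remark}\label{r:scale}
A front rule is scale invariant (that is, homogeneous of degree one in claims and budget) if and only if each of its fronts takes just two values.
\end{remark}

Both earlier families are characterized with the following axiom.

\medskip
\textbf{Budget additivity}. If $E+E'\le C$, then $\varphi(B,c,E+E')=\varphi(B,c,E)+\varphi(B,c,E')$.
\medskip

This axiom makes awards linear in the budget, so that together with claims-boundedness it forces proportionality. A planner who prefers to keep it can still have consistency and merging/splitting proofness, in exactly one family.

\medskip
\textbf{Exponential rules}. For each $\theta\in[0,\infty]$ and each line with positive claims, the agents below a node of level $h>0$ jointly receive $E\,m_\theta(h)/m_\theta(C)$.

\begin{theorem}\label{t:exp}
A rule on lines with positive claims satisfies budget additivity, merging/splitting proofness, consistency and environmental concern if and only if it is an exponential rule.
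\end{theorem}

This family has the same endpoints as the averaging and geometric families: the proportional rule ($\theta=0$) and the full transfer rule, which gives everything to the last agent ($\theta=\infty$).

\section{Case study}\label{s:case}

We use the data on the Tuojiang Basin in \citet{YAG25} and \citet{MM26}. Six cities on a line have historical discharges totaling $81.24$ million cubic meters, and the cap is $64.3$. Table \ref{tab:case} lists the cities from upstream to downstream, with their awards under five logistic rules.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\toprule
City & $c_i$ & $\theta=0$ & $\theta=0.02$ & $\theta=0.05$ & $\theta=0.1$ & $\theta=\infty$\\
\midrule
Deyang & 4.17 & 3.30 & 2.72 & 1.85 & 0.91 & 0.00\\
Chengdu & 53.98 & 42.72 & 41.31 & 40.35 & 40.42 & 41.21\\
Ziyang & 2.13 & 1.69 & 1.82 & 1.99 & 2.10 & 2.13\\
Neijiang & 3.30 & 2.61 & 2.84 & 3.10 & 3.27 & 3.30\\
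Zigong & 2.48 & 1.96 & 2.15 & 2.35 & 2.46 & 2.48\\
Luzhou & 15.18 & 12.01 & 13.46 & 14.66 & 15.13 & 15.18\\
\bottomrule
\end{tabular}
\caption{Logistic rules in the Tuojiang Basin (rounded).}\label{tab:case}
\end{table}

The range of compromises that respect claims is now much wider. A geometric rule that respects all claims in this problem gives Deyang at least $3.26$, and an averaging rule at least $3.10$, against a proportional share of $3.30$. Logistic rules can give Deyang any amount between $0$ and $3.30$.

The awards are also unaffected by borders. Under the geometric rule with parameter $1/2$, Chengdu would raise its permits from $22.19$ to $33.28$ by declaring a separate district with no claim at its lower end. Under a front rule it would gain nothing. Moreover, the last four cities could receive their joint quota and divide it with the same $\theta$, without knowing the claims of the first two.

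\section{Further insights}\label{s:further}

\citet{MM26} also consider rivers whose channels separate and rejoin. Our axioms apply to such basins word for word, with consistency imposed on all connected sets of agents. They then exclude every compromise.

\begin{theorem}\label{t:cycle}
Consider all problems on a class of basins that contains the trees and is closed under splitting and taking sub-basins. If the class contains a basin that is not a tree, the proportional rule is the only rule satisfying claims-boundedness, merging/splitting proofness and consistency.
\end{theorem}

For intuition, take an island with one agent on its left channel and three on its right channel. Let the left agent have claim $1$, and the right agents claims $1$, $L$ and $1$. The left agent forms a symmetric pair with the first right agent, and another with the last. By consistency and anonymity, these three agents receive the same amount, however large $L$ is.\footnote{\citet{CJ16} find a similar contrast between trees and cyclic networks, for collusion in cooperative games.} A planner who wants a compromise must therefore treat such a section as a single agent, or weaken an axiom.

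We turn to the choice of $\theta$. Theorem \ref{t:logistic} reads it as a price of exposure. It can also be calibrated to a target, as \citet{SM26} do with a risk bound in a financial setting, or put to a vote. The next result supports both procedures. Its second part uses the single-crossing argument of \citet{GS96}, applied to taxation rules by \citet{MT11}.

\begin{proposition}\label{p:vote}
Consider a line with positive claims and $0<E<C$.
\begin{itemize}
\item[(i)] The total that $\varphi^\theta$ awards upstream of each border between two agents is continuous and strictly decreasing in $\theta\in[0,\infty]$.
\item[(ii)] Some $\theta^*\in[0,\infty]$ maximizes the award of a given median agent. No other parameter gives a higher award than $\theta^*$ to a strict majority of the agents.
\end{itemize}
\end{proposition}

\section{Discussion}\label{s:disc}

We have identified all anonymous rules on trees that respect claims, can be applied region by region, and do not depend on how reaches are divided. Table \ref{tab:axioms} compares two of our families with the earlier ones.

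\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & Averaging & Geometric & Exponential & Logistic\\
\midrule
Claims-boundedness & N & N & N & Y\\
Merging/splitting proofness & Y & N & Y & Y\\
Consistency & N & N & Y & Y\\
Environmental concern & Y & Y & Y & Y\\
Composition down & N & N & N & Y\\
Budget additivity & Y & Y & Y & N\\
Scale invariance & Y & Y & N & N\\
\bottomrule
\end{tabular}
\caption{Axioms satisfied (Y) or violated (N) on lines, for interior parameters.}\label{tab:axioms}
\end{table}

Our consistency differs from the \textit{top consistency} of \citet{MM26}. The latter applies only when $E=C$, and passes the unmet claim of the first agent to the second. Front rules satisfy it trivially, as they honor all claims when $E=C$. By the same token, they move pollution downstream only when some abatement is required.

One may wish to add lengths of reaches to the data. On a line, our three axioms leave no role for them, provided lengths add up under mergers and can be divided freely under splits. Indeed, an agent can split off its length with a zero claim, and this part can merge with the neighbor upstream. No award changes. All length can thus be moved to an agent with zero claim at the spring, who can then be removed by consistency. Hydrological data of this kind call for a weaker axiom on merging, and we leave open which rules would then emerge.

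\section*{Appendix A. Proofs of the results}

We use one elementary fact repeatedly.

\begin{lemma}\label{l:mono}
Let $\Delta$ be a continuous function on an interval. If $\Delta$ is constant on $[p,q]$ whenever $p<q$ and $\Delta(p)=\Delta(q)$, then $\Delta$ is monotone.
\end{lemma}

\begin{proof}
Otherwise, there are $p<u<q$ with $\Delta(u)$ strictly above, or strictly below, both $\Delta(p)$ and $\Delta(q)$. By the intermediate value theorem, $\Delta$ takes some value other than $\Delta(u)$ on both sides of $u$, a contradiction.
\end{proof}

Given a rule, let $Y(h,C,E)$ be the award of the downstream agent on a two-agent line with budget $E$, downstream claim $h$ and upstream claim $C-h$.

\subsection*{Proof of Theorem \ref{t:main}}

Front rules are claims-bounded because schedules are at most one. A split divides one interval $J_i$ in two and leaves the others unchanged, so the same schedule solves the new problem. Levels in a sub-basin differ from the original ones by a constant, so a translate of the original schedule solves the reduced problem. Hence front rules satisfy the axioms.

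Conversely, let $\varphi$ satisfy them. We \textit{cut} a problem by splitting its agents any finite number of times. By merging/splitting proofness, the total received by the pieces of an agent below a given cut does not depend on the other cuts. Thus every portion of a reach has a well-defined award, and awards add up over portions. By claims-boundedness, the award of a portion lies between zero and its claim. In particular, on any line, the portion below level $h$ receives $Y(h,C,E)$.

\medskip
\noindent\textit{Step I. Awards are nondecreasing in the budget.}

Suppose that agent $j$ loses when the budget rises from $E$ to $E'$. Then some agent $i$ gains. Take the undirected path that begins with arc $i$ and ends with arc $j$, and parametrize it by accumulated claim. Let $\Delta(u)$ be the award of the portion $[0,u]$ of this path under $E'$, minus its award under $E$. The function $\Delta$ is Lipschitz.

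Suppose that $p<u<q$ and $\Delta(p)=\Delta(q)$. Cut at $p$, $u$ and $q$. The portion $[p,q]$ is a sub-basin with the same total under both budgets. By consistency, it is divided in the same way, so $\Delta(u)=\Delta(p)$. By Lemma \ref{l:mono}, $\Delta$ is monotone. But it rises across $i$ and falls across $j$, a contradiction.

As awards are nondecreasing and add up to the budget, they are continuous in it. The total of a sub-basin therefore takes every value between zero and its aggregate claim. With consistency, this gives the following \textit{extension property}. If new agents with any claims are attached to $(B,c,E)$, so as to form a larger tree, then for some budget the original agents receive $\varphi(B,c,E)$.

\medskip
\noindent\textit{Step II. Cumulative awards on a line are convex or concave.}

Call a function $y$ on an interval \textit{admissible} if, for all $p\le u\le q$ in its domain, $0\le y(q)-y(p)\le q-p$ and
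\begin{equation}\label{e:adm}
y(u)-y(p)=Y\big(u-p,\;q-p,\;y(q)-y(p)\big).
\end{equation}
Cutting a line at $p$, $u$ and $q$ and applying consistency shows that $Y(\cdot,C,E)$ is admissible on $[0,C]$. Translating the argument or adding a constant preserves admissibility.

Each admissible $y$ on $[p,q]$ has an admissible extension to $\mathbb R$. Indeed, attach an agent with claim one at each end of a line with aggregate claim $q-p$ and budget $y(q)-y(p)$. The extension property yields an admissible function on $[p-1,q+1]$ that agrees with $y$ at $p$ and $q$. By \eqref{e:adm}, it agrees with $y$ on $[p,q]$. Now iterate.

By \eqref{e:adm} and Lemma \ref{l:mono}, \textit{the difference of two admissible functions on $\mathbb R$ is monotone}. So, if $y$ is admissible on $\mathbb R$, then $y(\cdot+t)-y$ is monotone for each $t>0$. Suppose that it is nondecreasing for infinitely many $t$ of the form $2^{-n}$, $n\in\mathbb N$. By telescoping, it is nondecreasing for all dyadic $t>0$ and, by continuity, for all $t>0$. Then $y(u+t)-y(u)\ge y(u)-y(u-t)$ for all $u$ and $t>0$, and the continuous function $y$ is convex. Otherwise, the difference is nonincreasing for infinitely many such $t$, and $y$ is concave.

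\medskip
\noindent\textit{Step III. Lines.}

Let $\mathcal P$ be the set of right derivatives of admissible functions on $\mathbb R$. By Step II, its members are monotone, right-continuous and take values in $[0,1]$. The set $\mathcal P$ is closed under translation, and any two of its members are ordered pointwise. The awards in each problem on a line are $(\int_{J_i}\rho)_{i\in N}$ for some $\rho\in\mathcal P$. Conversely, by \eqref{e:adm}, each $\rho\in\mathcal P$ with $\int_0^C\rho=E$ gives these awards.

Let $\rho,\rho'\in\mathcal P$ be non-constant, with bands $(a,b)$ and $(a',b')$. If $b<b'$, then $\rho'$ exceeds $b$ somewhere, so it lies above every translate of $\rho$. Hence $a'\ge b$. If $a<a'$, then $\rho$ is below $a'$ somewhere, so it lies below every translate of $\rho'$. Again $b\le a'$. By symmetry, any two bands are equal or disjoint. Choose one member of $\mathcal P$ for each band. This defines a menu $\mathcal G$.

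Consider a problem on a line with $C>0$. If $E/C$ lies in the band of $g\in\mathcal G$, some translate of $g$ exhausts the budget. It belongs to $\mathcal P$, so it gives the awards of $\varphi$. If $E/C$ lies in no band, take $\rho\in\mathcal P$ that gives the awards. Its mean on $[0,C]$ is $E/C$, which must then equal $\inf\rho$ or $\sup\rho$. So $\rho=E/C$ almost everywhere on $[0,C]$. In both cases, $\varphi$ agrees with the front rule of $\mathcal G$.

\medskip
\noindent\textit{Step IV. Trees.}

Let $x=\varphi(B,c,E)$, and let $H$ be the highest level. Attach two new agents to each node $v$ of $B$. Agent $v^\uparrow$ flows from a new spring into $v$ and claims $H-h(v)$. Agent $v^\downarrow$ flows from $v$ to a new mouth and claims $h(v)$. Together they form a line $L_v$ that covers the levels $[0,H]$. By the extension property, we can choose a budget for the enlarged tree at which the original agents receive $x$. Let $y_v(t)$ be the award of the portion of $L_v$ below level $t$.

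Take an original agent $i$, with upper node $v$ and lower node $w$. The sub-basin $\{v^\uparrow,i,w^\uparrow\}$ has two branches flowing into $w$. In the reduced problem, merge $v^\uparrow$ and $i$. Each branch is now one agent with claim $H-h(w)$. Cutting both at the same levels and using anonymity, we see that the two branches receive the same amount between any two levels in $[h(w),H]$. Likewise, $\{v^\downarrow,i,w^\downarrow\}$ has two branches flowing out of $v$, and they receive the same amount between any two levels in $[0,h(v)]$.

The first comparison shows that $L_v$ and $L_w$ are served alike above $h(v)$. The second shows this below $h(w)$. On $J_i$, the first shows that $L_w$ is served like $i$, and the second that $L_v$ is. Therefore,
\[
y_v=y_w\qquad\text{and}\qquad x_i=y_v(h(v))-y_v(h(w)).
\]
As $B$ is connected, all the functions $y_v$ coincide. By consistency and Step III, $y_v(t)=\int_0^t\rho$ for a schedule $\rho$ of $\mathcal G$. Hence $x_i=\int_{J_i}\rho$ for each $i$, as desired.

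\medskip
\noindent\textit{Step V. Uniqueness.}

First, two members $g,g'$ of $\mathcal P$ with the same band are translates of each other. To see this, consider the sets $\{\tau:g(\cdot-\tau)\ge g'\}$ and $\{\tau:g(\cdot-\tau)\le g'\}$, which cover $\mathbb R$. They are closed, because translation is continuous in $L^1_{\rm loc}$ and an almost-everywhere inequality between right-continuous functions holds everywhere. Neither is all of $\mathbb R$, as that would give $g'\le\inf g$ or $g'\ge\sup g$. Since $\mathbb R$ is connected, they meet.

Now let $\mathcal G'$ be any menu that yields $\varphi$ on lines. The primitives of its schedules are admissible, so these schedules belong to $\mathcal P$. Each of its fronts is thus a translate of a front of $\mathcal G$. Conversely, let $r$ lie in the band of $g\in\mathcal G$. The constant $r$ is not ordered with $g$, so it is not a schedule of $\mathcal G'$. Hence $r$ lies in the band of a front of $\mathcal G'$, which must be a translate of $g$. \qed

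\subsection*{Proof of Theorem \ref{t:welfare}}

\noindent\textit{Step I. The menu.}

A front rule satisfies environmental concern if and only if all its fronts are nonincreasing. Sufficiency is clear. For necessity, a nondecreasing front $g$ has $\int_{-z}^0g<\int_0^zg$ for large $z$, and these are the downstream and upstream awards in a problem with claims $(z,z)$.

Under effective environmental concern, each $r\in(0,1)$ lies in a band. As bands are open and disjoint, the menu consists of one nonincreasing front with band $(0,1)$. Conversely, take such a front $g$. Equal awards for claims $(z,z)$ and budget $2rz$ require that $g=r$ on an open interval of length $2z$. This fails for large $z$. So the four axioms characterize the front rules with a single nonincreasing front whose band is $(0,1)$.

\medskip
\noindent\textit{Step II. Fronts and indices.}

Given an index $F$, let $M(t)$ be the nonempty set of minimizers of $F(r)+tr$ over $[0,1]$. If $t<t'$, $r\in M(t)$ and $r'\in M(t')$, adding the two optimality inequalities gives $r\ge r'$. Thus, outside a countable set, $M(t)=\{g_F(t)\}$ for a unique nonincreasing right-continuous function $g_F$. For $t>0$ and $\varepsilon\in(0,1)$, each $r\in M(t)$ satisfies $r\le\varepsilon+(F(\varepsilon)-\min F)/t$. Hence $g_F(t)\to0$ as $t\to\infty$. Symmetrically, $g_F(t)\to1$ as $t\to-\infty$. So $g_F$ is a nonincreasing front with band $(0,1)$.

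Conversely, given such a front $g$, let $Q(u)=\sup\{t:g(t)>u\}$ for $u\in(0,1)$. This function is finite and nonincreasing, so
\begin{equation}\label{e:F}
F(r)=-\int_{1/2}^rQ(u)\,du
\end{equation}
is an index. We have $t-Q(u)\le0$ for $u<g(t)$, and $t-Q(u)\ge0$ for $u>g(t)$. Therefore $g(t)\in M(t)$ for all $t$, and $g_F=g$.

\medskip
\noindent\textit{Step III. Optimality.}

Let $F$ be an index. If $E\in\{0,C\}$, there is only one plan. Otherwise, let $\rho=g_F(\cdot-\tau)$ exhaust the budget. For each plan $p$,
\[
U_F(p)+D(p)=\tau E+\sum_{i\in N}\int_{J_i}\big[F(p_i(t))+(t-\tau)p_i(t)\big]\,dt.
\]
For almost every $t$, the integrand is uniquely minimized by $p_i(t)=\rho(t)$. The minimum is finite, since $F$ is bounded below and the proportional plan has finite value. So $\rho$ gives the unique optimal plan, and $F$ defines the front rule of $g_F$. With Steps I and II, this proves the equivalence.

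Finally, $V(t)=\min_r[F(r)+tr]$ is concave and Lipschitz, with derivative $g_F$ almost everywhere. By convex duality, $F(r)=\sup_t[V(t)-tr]$. Thus $g_F$ determines $F$ up to a constant, and translating $g_F$ adds a linear term to $F$. By Theorem \ref{t:main}, the rule determines $g_F$ up to translation. \qed

\subsection*{Proof of Theorem \ref{t:logistic}}

Consider a rule that satisfies merging/splitting proofness and consistency. Let $0<p<q\le C$, and cut a line at levels $p$ and $q$. Whenever the reduced problems are defined,
\begin{align}
Y(p,C,E)&=Y\big(p,q,Y(q,C,E)\big),\label{e:A}\\
Y(q,C,E)&=Y(p,C,E)+Y\big(q-p,\,C-p,\,E-Y(p,C,E)\big).\label{e:B}
\end{align}
The next lemma solves the linear version of these equations.

\begin{lemma}\label{l:shares}
Let $s(h,C)\in[0,1]$ be defined for $0<h\le C$, with $s(C,C)=1$ and $s(h,2h)\ge1/2$. Suppose that, for $0<p<q\le C$,
\[
s(p,C)=s(p,q)\,s(q,C),\qquad s(q,C)=s(p,C)+\big(1-s(p,C)\big)\,s(q-p,C-p).
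\]
Then there is $\theta\in[0,\infty]$ such that $s(h,C)=m_\theta(h)/m_\theta(C)$ for all $0<h\le C$.
\end{lemma}

\begin{proof}
By the first equation, $s(h,C)\ge s(h,2^nh)\ge2^{-n}$ for large $n$, so $s$ is positive. The same equation shows that $m(h)=s(h,C)/s(1,C)$ does not depend on $C\ge\max\{h,1\}$. Thus $s(h,C)=m(h)/m(C)$, with $m$ positive and nondecreasing.

The second equation now says that $k(p)=(m(p+t)-m(p))/m(t)$ does not depend on $t>0$. Hence
\[
m(p)+k(p)m(t)=m(p+t)=m(t)+k(t)m(p),
\]
and $(1-k(p))/m(p)$ is a constant $\beta$. If $\beta=0$, then $m$ is additive and monotone, hence linear. This is the case $\theta=0$. If $\beta\ne0$, then $k=1-\beta m$ is nonnegative and monotone, and satisfies $k(p+t)=k(p)k(t)$. Either $k\equiv0$, which is the case $\theta=\infty$, or $k(p)=e^{-\theta p}$ with $\theta\ne0$. In the latter case, $s(1,2)=1/(1+e^{-\theta})\ge1/2$ gives $\theta>0$.
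\end{proof}

\noindent\textit{Step I. (iii) implies (i).}

For $0<\theta<\infty$, the schedules of $\varphi^\theta$ are the derivatives of
\[
y_\alpha(h)=-\frac1\theta\log\big(1-\alpha+\alpha e^{-\theta h}\big),\qquad\alpha\in[0,1].
\]
These functions satisfy $1-e^{-\theta y_\alpha(h)}=\alpha(1-e^{-\theta h})$. This yields \eqref{e:closed}, as well as $y_\beta\circ y_\alpha=y_{\alpha\beta}$.

Let $y_\alpha$ solve $(B,c,E')$, with awards $x$. When $x$ is used as the claims profile, node $v$ has level $y_\alpha(h(v))$. Let $y_\beta$ solve $(B,x,E)$. The resulting awards are the increments of $y_{\alpha\beta}$ over the original intervals $J_i$, and they add up to $E$. So they equal $\varphi^\theta(B,c,E)$. The same argument works for $\theta=0$ with the maps $h\mapsto\alpha h$, and for $\theta=\infty$ with the maps $h\mapsto\min\{h,\tau\}$, $\tau\ge0$.

\medskip
\noindent\textit{Step II. (i) implies (iii).}

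By Theorem \ref{t:main} and environmental concern, $\varphi$ is a front rule with nonincreasing schedules. Hence $Y(\cdot,C,E)$ is concave, and $Y(h,C,E)\ge hE/C$. For $h>0$ and $0<E\le E'\le C$, composition down gives
\begin{equation}\label{e:CD}
Y(h,C,E)=Y\big(Y(h,C,E'),E',E\big)\ge\frac E{E'}\,Y(h,C,E').
\end{equation}
So $Y(h,C,E)/E$ is monotone in $E$, and has a limit $s(h,C)\in[h/C,1]$ as $E\downarrow0$. Dividing \eqref{e:A} and \eqref{e:B} by $E$ and taking limits, we see that $s$ satisfies the hypotheses of Lemma \ref{l:shares}. Let $\theta$ be the resulting parameter. Doing the same with the equality in \eqref{e:CD} gives
\[
s(h,C)=s\big(Y(h,C,E'),E'\big).
\]
If $\theta<\infty$, this is \eqref{e:closed}. Then $\varphi=\varphi^\theta$ on lines and, by Theorem \ref{t:main}, on all trees.

It remains to show that $\theta<\infty$ whenever $\varphi\ne\varphi^\infty$. In that case, some schedule $\rho$ takes a value in $(0,1)$ and, by right-continuity, takes values in $(0,1)$ throughout an interval. Monotone functions are differentiable almost everywhere. After a translation, we may thus assume that $\rho$ is differentiable at $0$, with $r=\rho(0)\in(0,1)$. Choose $K,\delta>0$ with $K\delta<1$ such that
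\[
r(1-Kh)\le\rho(h)\le r\qquad\text{for all }h\in[0,\delta].
\]
Let $y(h)=\int_0^h\rho$. Define $a_0=\delta/2$, $b_0=\delta$, $a_{n+1}=y(a_n)$ and $b_{n+1}=y(b_n)$. As $\rho$ is a schedule, $Y(a_n,b_n,b_{n+1})=a_{n+1}$. By \eqref{e:CD} and induction, $Y(\delta/2,\delta,b_n)=a_n$. Moreover,
\[
0<b_{n+1}\le rb_n\qquad\text{and}\qquad b_{n+1}-a_{n+1}\ge r(1-Kb_n)(b_n-a_n).
\]
Therefore $b_n\le r^n\delta\to0$, and
\[
1-s(\delta/2,\delta)=\lim_{n\to\infty}\frac{b_n-a_n}{b_n}\ge\frac12\prod_{n\ge0}(1-K\delta r^n)>0.
\]
As $\theta=\infty$ means $s\equiv1$, we conclude that $\theta<\infty$.

\medskip
\noindent\textit{Step III. (ii) and (iii) are equivalent.}

Let $\bar B$ be $B$ with all arcs reversed, and let $\varphi^*(B,c,E)=c-\varphi(\bar B,c,C-E)$. Substituting in the definitions shows that $\varphi$ satisfies composition up if and only if $\varphi^*$ satisfies composition down. If $\varphi$ has fronts $g$, then $\varphi^*$ is the front rule with fronts $1-g(-t)$, taken right-continuous. This operation is an involution, preserves nonincreasing fronts, and fixes each logistic rule. The equivalence follows from Steps I and II.

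Finally, the logistic front has $Q(u)=\theta^{-1}\log((1-u)/u)$. The index \eqref{e:F} is then $\theta^{-1}[r\log r+(1-r)\log(1-r)]$ plus a constant, which proves the last statement. \qed

\subsection*{Proof of Remarks \ref{r:domains} and \ref{r:scale}}

On lines, Steps I--III and V in the proof of Theorem \ref{t:main} use only lines. On trees with one mouth, modify Step IV by attaching only the agents $v^\uparrow$, and let $L_v$ consist of $v^\uparrow$ and the path from $v$ to the mouth. For an agent from $v$ to $w$, the lines $L_v$ and $L_w$ coincide below $w$, and the first comparison in Step IV applies above $w$. So Theorem \ref{t:main} holds on both domains. The necessity arguments for Theorems \ref{t:welfare} and \ref{t:logistic} then use the remaining axioms only on lines. This proves Remark \ref{r:domains}.

If each front takes two values, the set of schedules is closed under positive rescaling of the argument, so the rule is scale invariant. Conversely, let $g$ be a front of a scale invariant rule, with band $(a,b)$ and primitive $y$. Then $y(2\,\cdot)/2$ is admissible, so $g(2\,\cdot)\in\mathcal P$. By Step V, $g(2\,\cdot)$ is a translate of $g$. For each $\varepsilon>0$, the finite length of the interval $\{t:a+\varepsilon<g(t)<b-\varepsilon\}$ thus equals half of itself, and is zero. By right-continuity, $g$ takes only the values $a$ and $b$. \qed

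\subsection*{Proof of Theorem \ref{t:exp}}

For $\theta<\infty$, the exponential rule divides the budget in proportion to $\int_{J_i}e^{-\theta t}dt$. These weights add up under mergers, and a shift of levels multiplies them all by the same factor. The four axioms follow. They are immediate for the full transfer rule.

Conversely, an additive nonnegative function on $[0,C]$ is linear, so $Y(h,C,E)=s(h,C)E$, with $s(C,C)=1$. Equations \eqref{e:A} and \eqref{e:B} hold for small $E$, and environmental concern gives $s(h,2h)\ge1/2$. By Lemma \ref{l:shares}, $s(h,C)=m_\theta(h)/m_\theta(C)$. By merging/splitting proofness, the agents below level $h$ on any line jointly receive $Y(h,C,E)$. \qed

\subsection*{Proof of Theorem \ref{t:cycle}}

The proportional rule satisfies the axioms. Conversely, let $\varphi$ satisfy them. By Theorem \ref{t:main}, it is a front rule on trees. Suppose that its menu contains a front $g$, with band $(a,b)$. We treat the case in which $g$ is nonincreasing. In the other case, both comparisons between $x_i$ and $x_k$ below are reversed.

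Let $r=(a+b)/2$ and $\eta=(b-a)/4$. The set $\{t:|g(t)-r|\le\eta\}$ is a bounded, possibly empty, interval. Let $L$ exceed both its length and $1/\eta$. Take a basin in the class with an undirected cycle. Split an agent of the cycle into three agents $i,j,k$, from upstream to downstream, with claims $1,L,1$. Give the remaining agents any claims with sum at most one. Let $x$ be the awards for the budget $E=r(L+2)$.

The line $\{i,j,k\}$ receives between $E-1$ and $E$, so its mean rate is within $\eta$ of $r$. By consistency, it is served by a translate of $g$. By the choice of $L$, this translate is not constant on $(0,L+2)$. Hence
\[
a\le x_i<x_k\le b.
\]

Now remove $j$ from the cycle. What remains of the cycle is a tree that contains $i$ and $k$. By consistency, it is served by some schedule. This must be a translate of $g$, since every other schedule is everywhere at most $a$ or everywhere at least $b$. In this tree, the nodes $i^+$ and $k^-$ are joined through agents whose claims sum to at most one. So $h(i^-)=h(i^+)-1\le h(k^-)$. As $g$ is nonincreasing and $c_i=c_k$, we obtain $x_i\ge x_k$, a contradiction.

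The menu is therefore empty, and $\varphi$ is proportional on trees. In any other problem, split every agent in two, so that no two arcs are parallel. Any two pieces then belong to a common spanning tree, on which awards are proportional by consistency. So all pieces with positive claims are served at the same rate. Merging them back completes the proof. \qed

\subsection*{Proof of Proposition \ref{p:vote}}

For $0<\theta<\infty$ and $0<h<C$, equation \eqref{e:closed} reads
\[
e^{-\theta Y}=\frac{e^{-\theta h}+e^{-\theta E}-e^{-\theta(h+E)}-e^{-\theta C}}{1-e^{-\theta C}}.
\]
Thus $Y$ is continuous in $\theta$, tends to $hE/C$ as $\theta\to0$, and tends to $\min\{h,E\}$ as $\theta\to\infty$. Awards are therefore continuous on $[0,\infty]$, and $\theta^*$ exists.

Let $\theta<\theta'$, and let $\rho$ and $\rho'$ be the schedules that solve the problem. If $\theta'<\infty$, then $\log\frac{\rho'}{1-\rho'}-\log\frac{\rho}{1-\rho}$ is affine and strictly decreasing. As both schedules have the same integral over $[0,C]$, there is $h^*\in(0,C)$ such that $\rho'>\rho$ below $h^*$ and $\rho'<\rho$ above it. If $\theta'=\infty$, the same holds with $h^*=E$. This proves (i).

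It also shows that, when the parameter rises, agents entirely below $h^*$ gain and agents entirely above it lose. Consider a move from $\theta^*$ to a higher parameter. The median agent does not gain, so it is not entirely below $h^*$, and all agents upstream of it lose. Only agents downstream of it can gain, and they are at most half of the total. A move to a lower parameter is symmetric. \qed

\end{document}
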